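\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{dfn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{examples}[theorem]{Examples}

\begin{document}
\title{No-Free-Lunch Theorems in the Continuum\\ under Improper Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The No-Free-Lunch Theorem of Wolpert and Macready is an identity between sums over all objective functions. In the continuum the sum has been replaced by a probability measure, and the identity is then known to fail for non-constant measurable processes. We ask what happens if the measure is allowed to have infinite mass. For every $m$ we construct a $\sigma$-finite measure on the polynomials under which the first $m$ values seen by any adaptive algorithm have the same $\sigma$-finite law. This law equals Lebesgue measure outside an arbitrarily thin neighbourhood of the ties. The identity cannot extend to $m+1$ evaluations. For laws of pairwise product form we find the exact singularity needed at the ties, both for measurable and for smooth functions. We also show that smooth models identified by $m$ evaluations can have the property only if $m\le3$.
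\end{abstract}

\section{Introduction}

Wolpert and Macready \cite{WM} proved that, for functions between two finite sets, the number of functions on which a search algorithm observes a given sequence of values does not depend on the algorithm. This is the \emph{No-Free-Lunch Theorem} (NFL). Versions for other sets of functions and other weights were given in \cite{SVW,IT}.

For the domain $[0,1]$, Auger and Teytaud \cite{AT} replaced the counting measure by the law of a measurable stochastic process, and reached a negative answer. Alabert, Berti, Caballero and Ferrante \cite{ABCF} removed an auxiliary hypothesis on medians and showed that a measurable second-order process with the NFL property is constant. The positive results that we know of give up measurability. This is the case for the process with independent values in \cite{ABCF}, the set-theoretic theorem of Rowe, Vose and Wright \cite{RVW}, and the probabilistic reformulation of Lockett and Miikkulainen \cite{LM}. Vose \cite{Vose} showed that a set of Borel functions closed under permutations contains only functions that are constant almost everywhere, and concluded that measurability is enough to make NFL trivial.

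The passage from a sum to a stochastic process brings in one more hypothesis: the total mass is finite. On a finite set this costs nothing. With real values it is a true restriction, since the uniform measure on the codomain is already infinite. Our question, which does not seem to have been considered, is the following:
\begin{quote}
\emph{Can NFL hold for regular, non-constant functions on $[0,1]$ if the prior is improper? If so, for how many evaluations, and with which law for the observed values?}
\end{quote}

The answer is that it can, for any prescribed number $m\ge2$ of evaluations, and even for polynomials. Let $\varphi$ be continuous, non-increasing and bounded away from zero, and suppose that we want every algorithm to observe values $y_1,\dots,y_m$ with density $\prod_{i<j}\varphi(|y_i-y_j|)$. Our main result, Theorem \ref{thm:main}, says that this is possible with a measurable process if and only if $\int_0^1\varphi=\infty$. It is possible with polynomial paths if and only if $\liminf_{r\to0}r\varphi(r)>0$. The choice $\varphi(r)=\max(1,\delta/r)$ recovers the flat law of Wolpert and Macready on all sequences of values that are at least $\delta$ apart.

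Improper priors are not foreign to black-box optimisation. The flat prior on the polynomial trend of a kriging or spline model is one \cite{Wahba}. As in that setting, we require the posterior to be proper once the observations have been made. In fact, NFL can hold in a non-constant model only up to the evaluation at which the posterior first becomes proper (Theorem \ref{thm:limit}). The theorem of \cite{ABCF} is the case in which it is proper from the start.

For $m=2$ and $m=3$ there are explicit examples, given by the affine and the M\"obius groups. We show that examples of this kind stop at $m=3$, by a reduction to Lie's classical theorem on vector fields on the line (see \cite{Olver}, and \cite{Tits} for multiply transitive groups). Larger values of $m$ need a different construction. There is a finite analogue, although we do not use its methods: highly transitive permutation groups are scarce, but small $m$-wise uniform families of permutations exist for all $m$ \cite{KLP}.

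Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} contains the examples, the two obstructions and the construction. In Section \ref{sec:conc} we discuss the scope of the results and list some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Algorithmic concepts}

For a set $S$, let $S^{(m)}$ be the set of $m$-tuples of distinct elements of $S$. The domain of our functions is a compact set $T\subset\R$, equal to $[0,1]$ unless otherwise stated. For $t\in T^m$ we write $f(t)=(f(t_1),\dots,f(t_m))$.

An \emph{algorithm} $A$ with $m$ steps is a Borel map $y\mapsto t(y)$ from $\R^m$ to $T^{(m)}$ whose $i$-th component depends only on $y_1,\dots,y_{i-1}$. Applied to a function $f\colon T\to\R$, it produces the \emph{output} $A^m_Y(f)=y$, defined recursively by $y_i=f(t_i(y))$. The algorithm is \emph{non-adaptive} if $t(y)$ is constant. A \emph{measure of performance} is a Borel function $C$ of the output.

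A random algorithm, such as blind search, depends measurably on an additional independent seed. If all deterministic algorithms have the same output law, then so do the random ones, by Tonelli's theorem. We therefore consider only the former.

\subsection{Probability concepts}

A \emph{model} is a non-zero $\sigma$-finite measure space $(\Omega,\mathcal F,P)$ together with a jointly measurable map $f\colon\Omega\times T\to\R$. The functions $f(\omega,\cdot)$ are its \emph{paths}, and $P$ is the \emph{prior}. We call $P(E)$ the \emph{weight} of $E$, and the image of $P$ under a measurable map the \emph{law} of that map. Joint measurability makes $A^m_Y(f)$ measurable for every algorithm.

The model is \emph{proper} if $P$ is a probability. It is \emph{constant} if, for all $s,t$, we have $f(s)=f(t)$ $P$-a.e. The \emph{sum} of countably many models is defined on the disjoint union of their measure spaces. Under it, the law of an output is the sum of the individual laws.

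On a standard Borel space, $P$ can be disintegrated into probability measures given an observation exactly when the law of the observation is $\sigma$-finite \cite{CP}. This is the meaning of a \emph{proper posterior}. We use this fact only for interpretation.

For $y\in\R^{(m)}$ and $\varphi\colon(0,\infty)\to(0,\infty)$, put
\[
\Delta(y):=\prod_{i<j}|y_i-y_j|,\qquad
w_\varphi(y):=\prod_{i<j}\varphi(|y_i-y_j|),\qquad
W(y):=\prod_{i<j}\max\Big(1,\frac1{|y_i-y_j|}\Big).
\]
Note that $W\ge1$ and $W\ge1/\Delta$. The complement of $\R^{(m)}$, the set of \emph{ties}, has Lebesgue measure zero. Densities are taken with respect to Lebesgue measure.

\section{Main results}\label{sec:main}

\begin{dfn}
A model has the \emph{NFL property with horizon $m$ and law $\nu$} if $\nu$ is a $\sigma$-finite measure on $\R^m$ and $A^m_Y(f)$ has law $\nu$ for every algorithm $A$ with $m$ steps.
\end{dfn}

\begin{remark}
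The property implies $\int C(A^m_Y(f))\,dP=\int C\,d\nu$ for every algorithm and every measure of performance $C\ge0$. This is the identity of Wolpert and Macready. The $\sigma$-finiteness of $\nu$ prevents it from reducing to $\infty=\infty$. For proper models this condition is automatic, and the property studied in \cite{ABCF} amounts to NFL with every horizon.
\end{remark}

\begin{examples}\label{ex}
The following models have the NFL property with law $dy/\Delta(y)$.
\begin{enumerate}
\item Horizon $2$: $f(t)=a+bt$, with prior $da\,db/|b|$ on $\{b\ne0\}$.
\item Horizon $3$: $f(t)=a+b/(t-c)$, with prior $da\,db\,dc/b^2$ on $\{b\ne0\}$ and, say, $f(c)=0$.
\end{enumerate}
These priors are Haar measures on the affine and M\"obius groups. For $t\in\R^{(m)}$, the evaluation $E_t\colon f\mapsto f(t)$ is a diffeomorphism from the group onto the distinct pairs of the line, or the distinct triples of the projective line. Its Jacobian in the above coordinates is $\Delta(y)/|b|$ in the first case and $\Delta(y)/b^2$ in the second. This proves the claim for non-adaptive algorithms.

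If $t$ and $t'$ differ only in the $i$-th entry, then $E_{t'}\circ E_t^{-1}$ changes only $y_i$ and preserves $dy/\Delta(y)$. Being a diffeomorphism, it preserves $dy_i/\Delta(y)$ on every line parallel to the $i$-th axis. By Fubini's theorem, $dy/\Delta(y)$ is still preserved when $t$ and $t'$ are Borel functions of $y_1,\dots,y_{i-1}$. Given an algorithm, start from the points $(t_1,2)$ or $(t_1,2,3)$, and replace $2$ by $t_2(y_1)$ and then $3$ by $t_3(y_1,y_2)$. The law does not change. In particular, poles are met only on a null set.
\end{examples}

In both examples the output identifies the function. We first show that this cannot go on. A \emph{regular $m$-parameter model} is one such that:
\begin{itemize}
\item $\Omega$ is a smooth $m$-dimensional manifold, and $P$ has a positive continuous density in each chart;
\item $f$ is a smooth map from $\Omega\times[0,1]$ to the projective line $\R\cup\{\infty\}$;
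\item for every $t\in[0,1]^{(m)}$, the map $E_t\colon\omega\mapsto f(\omega,t)$ is an injective local diffeomorphism.
\end{itemize}
The value $\infty$ has weight zero at each point. No group structure is assumed.

\begin{theorem}\label{thm:three}
If a regular $m$-parameter model has the NFL property with horizon $m$, then $m\le3$.
\end{theorem}

\begin{proof}
Let $m\ge2$. Some path is not constant, so there is an interior point $(\omega_0,t_0)$ at which $f$ is finite and $\partial_tf\neq0$. Take coordinates around $\omega_0$, write $\partial_j=\partial/\partial\omega_j$, and let $\pi$ be the density of $P$. For $\omega$ in a small ball around $\omega_0$ and $y$ in an open interval $J$, the equation $f(\omega,t)=y$ has a smooth local solution $t=\tau(\omega,y)$. Put
\[
u_j(\omega,y):=(\partial_jf)(\omega,\tau(\omega,y)),\qquad j=1,\dots,m .
\]

Fix $y\in J^{(m)}$. The non-adaptive algorithm with points $\tau(\omega,y_i)$ has an output density that is continuous near $y$, with value $\pi(\omega)/|\det[u_j(\omega,y_i)]|$ at $y$. By NFL this value does not depend on $\omega$. The determinant does not vanish, so its sign does not depend on $\omega$ either. Hence
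\begin{equation}\label{eq:det}
\det[u_j(\omega,y_i)]=\frac{\pi(\omega)}{\pi(\omega_0)}\det[u_j(\omega_0,y_i)]\qquad\text{for all }y\in J^m,
\end{equation}
both sides being zero at ties.

Let $V_\omega$ be the $m$-dimensional space spanned by the functions $u_j(\omega,\cdot)$. Fix distinct $y_1,\dots,y_m$ and let one of them at a time vary. The left side of \eqref{eq:det} gives $m$ elements of $V_\omega$. They form a basis, since the $k$-th one vanishes at $y_i$ exactly when $i\ne k$. By \eqref{eq:det}, $V_\omega=V$ is independent of $\omega$. Moreover, a non-zero element of $V$ has fewer than $m$ zeros.

Now $\partial_jf=u_j(\omega,f)$ near $(\omega_0,t_0)$, and $\partial_k\partial_jf=\partial_j\partial_kf$ gives
\[
u_j'u_k-u_k'u_j=\partial_ju_k-\partial_ku_j ,
\]
where the prime denotes the derivative in $y$. The right side belongs to $V$, because $V$ is finite-dimensional. So $V$ is a Lie algebra of vector fields on $J$.

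The rest is Lie's argument. Shrink $J$, which does not change $\dim V$, and change the variable so that $V$ contains the constant field $1$. Then $V$ is closed under differentiation. Its elements thus solve a linear equation with constant coefficients, and are analytic. The orders of vanishing of its non-zero elements at a given point take exactly $m$ values. Let $k<l$ be the two largest, so that $k\ge m-2$. The bracket of fields of orders $k$ and $l$ has order $k+l-1$, which must be at most $l$. Hence $k\le1$ and $m\le3$.
\end{proof}

The second obstruction applies to all models. It is what remains of the theorem of \cite{ABCF} when the mass may be infinite. The separability argument at the start of the proof is classical; see \cite{Cohn}. We write $y'=(y_1,\dots,y_{m-1})$.

\begin{theorem}\label{thm:limit}
Suppose that a model has the NFL property with horizon $m\ge2$ and law $\nu$. Then, for every Borel set $B\subset\R^{m-1}$ and every $\eps>0$,
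\begin{equation}\label{eq:ties}
\nu(B\times\R)=\nu\{y:\ y'\in B,\ |y_m-y_1|<\eps\}.
\end{equation}
If $\nu$ is finite on bounded sets, or if the model also has the NFL property with a smaller horizon, then the model is constant.
\end{theorem}

\begin{proof}
Let $P_0$ be a probability equivalent to $P$. By joint measurability, all the variables $f(t)$ are measurable with respect to one countably generated $\sigma$-field. They therefore lie in a separable space for the metric of convergence in $P_0$-probability. Since $[0,1]$ is uncountable, there is a point $t_1$ such that every neighbourhood of $f(t_1)$ contains $f(s)$ for uncountably many $s$.

Complete $t_1$ to distinct points $t_1,\dots,t_{m-1}$. Choose points $s_n$, different from these, with $f(s_n)\to f(t_1)$ a.e. The event $E=\{(f(t_1),\dots,f(t_{m-1}))\in B\}$ has weight $\nu(B\times\R)$. By Fatou's lemma,
\[
P(E)\le\liminf_n P\big(E\cap\{|f(s_n)-f(t_1)|<\eps\}\big),
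\]
and every term on the right equals the right side of \eqref{eq:ties}. The opposite inequality is obvious.

Call $B$ \emph{small} if the right side of \eqref{eq:ties} is finite for some $\eps$. Then $\nu(B\times\R)<\infty$, and \eqref{eq:ties} for all $\eps$ yields
\begin{equation}\label{eq:small}
\nu\{y:\ y'\in B,\ y_m\ne y_1\}=0 .
\end{equation}
If $\nu$ is finite on bounded sets, every bounded $B$ is small. If $k<m$ is also a horizon, then $B_0\times\R^{m-1-k}$ is small whenever $B_0$ has finite measure under the corresponding law. In both cases countably many small sets cover $\R^{m-1}$. So $y_m=y_1$ $\nu$-a.e., which means that the model is constant.
\end{proof}

Thus a non-constant model has at most one horizon $m$. The algorithms cannot all agree after $m+1$ evaluations, because their common law would have the marginal $\nu$ and would be $\sigma$-finite. Also, $\nu$ can never be Lebesgue measure itself. We now show that it can differ from Lebesgue measure only near the ties.

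Fix $m\ge2$. The prior will be a sum of multiples of proper models of the following kind. An \emph{elementary model} on $T$ is a finite or a.s.\ uniformly convergent series $f=\sum_n\xi_ne_n$, where:
\begin{itemize}
\item the $\xi_n$ are independent, with continuous densities that are compactly supported or Gaussian;
\item the $e_n$ are continuous functions on $T$;
\item for each $t\in T^{(m)}$, the $m$ sequences $(e_n(t_i))_n$ are linearly independent.
\end{itemize}
In such a model, adaptively chosen points can be treated as if they were fixed. This principle is familiar in Bayesian optimisation (see \cite{Benning} for a general study), and we prove the case that we need.

\begin{lemma}\label{lem:plug}
For every elementary model there is a continuous function $p$ on $T^{(m)}\times\R^m$ such that the output of any algorithm has density $p(t(y),y)$. If the series has $N$ terms, then
\begin{equation}\label{eq:slice}
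p(t,y)=G(t)^{-1/2}\int_{H(t,y)}\gamma .
\end{equation}
Here $\gamma$ is the density of $(\xi_1,\dots,\xi_N)$, $G(t)$ is the Gram determinant of the vectors $e(t_i)=(e_n(t_i))_{n\le N}$, and $H(t,y)=\{u\in\R^N:\langle u,e(t_i)\rangle=y_i\text{ for all }i\}$ carries its Euclidean measure.
\end{lemma}

\begin{proof}
Fix $N$, and let $q_N(t,y)$ be the right side of \eqref{eq:slice}, on the open set where $G(t)>0$. Since $\gamma$ is continuous and decays at least like a Gaussian, $q_N$ is continuous, and it is bounded locally uniformly in $t$.

Condition on the tail $h=\sum_{n>N}\xi_ne_n$. Given an algorithm, let $B$ be a Borel subset of $R_N:=\{y:G(t(y))>0\}$. We compute the probability that the output lies in $B$ by slicing $\R^N$ according to the value $y_1$. On each slice $t_2$ is constant, so we may slice it according to $y_2$, and so on. Slices on which the $e(t_i)$ become dependent do not meet the event. The $i$-th slicing contributes the reciprocal of the distance from $e(t_i)$ to the span of the previous vectors, and the product of these distances is $G^{1/2}$. The conditional probability is therefore
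\[
\int_B q_N\big(t(y),\,y-h(t(y))\big)\,dy .
\]

The function $\E[q_N(t,y-h(t))]$ is continuous by dominated convergence. Taking a non-adaptive algorithm, we see that for fixed $t$ it is the continuous density of $f(t)$. So it does not depend on $N$, and we call it $p(t,y)$. The sets $R_N$ increase to $\R^m$, which completes the proof.
\end{proof}

We call $p$ the \emph{density} of the model. It is \emph{symmetric}, that is, invariant under simultaneous permutations of $t$ and $y$. Our task is now to write a prescribed function on
\[
Z:=T^{(m)}\times\R^{(m)}
\]
as a positive series of such densities. Equality must hold at every point, since an algorithm sees only the set $\{(t(y),y):y\in\R^m\}$.

For $z=(x,v)\in Z$, let $Q(z,\rho)$ be the set of $(t,y)\in Z$ that satisfy, after some simultaneous permutation, $|t_i-x_i|\le\rho$ and $|y_i-v_i|\le\rho$ for all $i$. Call $(z,\rho)$ \emph{admissible} if the $x_i$ are more than $5\rho$ apart.

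\begin{lemma}\label{lem:exhaust}
Let $\mathcal M$ be a family of elementary models, $\mathcal K$ the set of finite positive combinations of their densities, and $W_0\ge1$ a function on $Z$. Assume that for every admissible $(z,\rho)$ and every $\eta>0$ there is $p\in\mathcal K$ with
\begin{equation}\label{eq:block}
\ind_{Q(z,\rho)}\le p\le2\cdot\ind_{Q(z,2\rho)}+\eta W_0\qquad\text{on }Z .
\end{equation}
Let $w$ be continuous and symmetric on $Z$, with $\inf w/W_0>0$. Then there is a countable sum of multiples of models in $\mathcal M$ under which the output of every algorithm has density $w(t(y),y)$.
\end{lemma}

\begin{proof}
Let $D$ be continuous and symmetric with $\inf D/W_0>0$, let $K\subset Z$ be compact, and put $M=m!\,5^{2m}$. We claim that there is $p\in\mathcal K$ with
\begin{equation}\label{eq:step}
p\le D/2\ \text{ on }Z,\qquad p\ge D/(32M)\ \text{ on }K .
\end{equation}
Choose $\rho$ so small that, for every $z\in K$, the pair $(z,\rho)$ is admissible and $D(z)/2\le D\le2D(z)$ on $Q(z,2\rho)$. Let $F\subset K$ be maximal among the sets whose points are more than $\rho$ apart in the maximum norm. Then $F$ is finite, and the sets $Q(z,\rho)$, $z\in F$, cover $K$. By comparing volumes of cubes, no point lies in more than $M$ of the sets $Q(z,2\rho)$.

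Take $p_z$ as in \eqref{eq:block} and set
\[
p=\frac1{16M}\sum_{z\in F}D(z)\,p_z .
\]
The lower bound in \eqref{eq:step} is immediate. In the upper bound, the indicators contribute at most $D/4$. The terms $\eta W_0$ contribute at most $D/4$ if $\eta$ is small enough. This proves the claim.

The function $D-p\ge D/2$ satisfies the same hypotheses as $D$. So we may start with $D=w$ and iterate, along an increasing sequence of compact sets with union $Z$. At each point of $Z$, from some step on, the remainder is multiplied at every step by at most $1-1/(32M)$. Hence $w=\sum_k\lambda_kp_k$ everywhere on $Z$, where $\lambda_k>0$ and the $p_k$ are densities of models in $\mathcal M$. Form the sum of these models with weights $\lambda_k$. By Lemma \ref{lem:plug}, any output has density $\sum_k\lambda_kp_k(t(y),y)$, which equals $w(t(y),y)$ outside the ties.
\end{proof}

We verify \eqref{eq:block} for two families. In both, the function is close to a random constant near each $x_i$, and takes widely spread values elsewhere. The difficulty is to control the tuples that have two points near the same $x_i$, or a point where the function passes from one level to the next.

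The following notation is common to both proofs. Let $(z,\rho)$ be admissible, with $z=(x,v)$ and $x_1<\dots<x_m$. Put $\beta=1/(3\rho)$, $\beta_*=\max(1,\beta)$ and $\kappa=\beta^m$. For $1\le i\le m$, let $b_i$ be the trapezoidal probability density that equals $\beta$ on $[v_i-\rho,v_i+\rho]$ and vanishes outside $[v_i-2\rho,v_i+2\rho]$. Given $0<\eps<\min(1,\kappa/2)$, let $b_0$ be a continuous, compactly supported probability density with $b_0\le\eps$. It is enough to find $p\in\mathcal K$ with
\begin{equation}\label{eq:goal}
p\ge\kappa-\eps\ \text{ on }Q(z,\rho),\qquad
p\le\kappa\ind_{Q(z,2\rho)}+(2+\beta_*^m)\,\eps\,W_0\ \text{ on }Z .
\end{equation}
Indeed, $2p/\kappa$ then satisfies \eqref{eq:block} when $\eps$ is small.

\begin{lemma}\label{lem:poly}
Condition \eqref{eq:block} holds for $T=[0,1]$, $W_0=W$, and the family of elementary models with polynomial paths.
\end{lemma}

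\begin{proof}
\emph{First step: one random polynomial.} Let $g$ be the polynomial of degree at most $2m$ whose values at $0,1,\dots,2m$ are independent, with density $b_i$ at $2i-1$ and density $b_0$ at the even nodes. Written in the Lagrange basis, $g$ is an elementary model on $S=[-1,2m+1]$. Let $q(s,y)$ be its density. Its coefficients are bounded, so its paths are uniformly bounded on $S$ and have a common Lipschitz constant $\Lambda\ge1$ there.

Put $r_{ij}=|y_i-y_j|/|s_i-s_j|$. By \eqref{eq:slice}, $q(s,y)=0$ unless $y$ lies in a fixed bounded set and all $r_{ij}\le\Lambda$. The Lagrange basis is an invertible linear image of the monomials. By the Cauchy--Binet formula, $G(s)^{1/2}$ is therefore at least a positive constant times the Vandermonde determinant $\Delta(s)$. The integrals in \eqref{eq:slice} are bounded, so for some constant $M_1$,
\[
q(s,y)\le\frac{M_1}{\Delta(s)}=\frac{M_1}{\Delta(y)}\prod_{i<j}r_{ij}.
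\]
Since $1/\Delta\le W$, and $q=0$ if some $r_{ij}>\Lambda$, there is a constant $M_2$ with
\begin{equation}\label{eq:q}
q(s,y)\le M_2W(y)\min_{i<j}r_{ij},\qquad q(s,y)\le M_2\Lambda W(y).
\end{equation}

If $n\in\{0,\dots,2m\}^{(m)}$, then $q(n,y)$ is the product of the densities attached to the nodes $n_i$. By uniform continuity there is $\alpha\in(0,1/4)$ such that, for all such $n$ and all $y$,
\begin{equation}\label{eq:near}
|q(s,y)-q(n,y)|\le\eps\qquad\text{whenever }\max_i|s_i-n_i|\le\alpha .
\end{equation}

\emph{Second step: changes of time.} Choose an integer $L$ with $M_2(1+m^2\Lambda)/L\le\eps$. Put $\rho_l=\rho\,(1+(l-1)/L)$, and for $l=1,\dots,L$ define
\[
J_l=\bigcup_{i=1}^m\{t\in\R:\ \rho_l<|t-x_i|<\rho_{l+1}\},\qquad \sigma_l=\alpha\,(4\Lambda L)^{-l}.
\]
The sets $J_l$ are pairwise disjoint, and so are the intervals $I_l=[\sigma_l/L,\,2\Lambda\sigma_l]$. The complement of $J_l$ consists of closed intervals $F_{l,0},\dots,F_{l,2m}$, numbered from left to right, with $F_{l,2i-1}=[x_i-\rho_l,x_i+\rho_l]$.

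Take a smooth non-decreasing function on $\R$ equal to $n$ on $F_{l,n}$ for each $n$. Add $\frac32\sigma_lt$ to it, and approximate the result in $C^1[0,1]$ by a polynomial. We obtain a polynomial $\tau_l\colon[0,1]\to S$ with $\tau_l'>0$ on $[0,1]$ and
\[
|\tau_l-n|\le\alpha,\qquad\sigma_l\le\tau_l'\le2\sigma_l\qquad\text{on }F_{l,n}\cap[0,1].
\]
Then $g\circ\tau_l$ is an elementary model with polynomial paths and density $p_l(t,y)=q(\tau_l(t),y)$. We claim that $p=\frac1L\sum_lp_l$ satisfies \eqref{eq:goal}.

\emph{Third step: the bounds.} Let $(t,y)\in Q(z,\rho)$. For every $l$, after a permutation, $t_i\in F_{l,2i-1}$ and $b_i(y_i)=\beta$. By \eqref{eq:near}, $p_l(t,y)\ge\kappa-\eps$. This is the lower bound.

Now let $(t,y)\in Z$ be arbitrary. Call $l$ \emph{exceptional} if some $t_i$ lies in $J_l$, or if some slope $|y_i-y_j|/|t_i-t_j|$ lies in $I_l$. By disjointness, at most $m+\binom m2\le m^2$ indices are exceptional. By \eqref{eq:q} they contribute at most $m^2M_2\Lambda W(y)/L$ to $p$. For any other $l$, one of the following cases occurs.
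\begin{itemize}
\item Two points $t_i,t_j$ lie in the same $F_{l,n}$. Their slope is smaller than $\sigma_l/L$ or larger than $2\Lambda\sigma_l$. With $s=\tau_l(t)$, the mean value theorem gives $r_{ij}<1/L$ or $r_{ij}>\Lambda$, respectively. In either case $p_l\le M_2W/L$.
\item The points lie in different intervals, one of which has an even index. By \eqref{eq:near}, $p_l\le\eps\beta_*^m+\eps$.
\item There is one point in each interval of odd index. The product of the corresponding densities is at most $\kappa$, and it vanishes unless $(t,y)\in Q(z,2\rho)$. So $p_l\le\kappa\ind_{Q(z,2\rho)}+\eps$.
\end{itemize}
Averaging over $l$, and using $W\ge1$ and the choice of $L$, we obtain the upper bound.
\end{proof}

To reach weaker singularities we use functions with jumps. On the Cantor set these can be treated as continuous functions.

\begin{lemma}\label{lem:jump}
Let $\varphi\ge1$ be continuous and non-increasing, with $\int_0^1\varphi=\infty$. Condition \eqref{eq:block} holds for the middle-thirds Cantor set $T$, $W_0=w_\varphi$, and the family of elementary models with piecewise monotone paths.
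\end{lemma}

\begin{proof}
Let $a_0>0$ be small. Since $\varphi$ is not integrable at $0$, we can choose recursively numbers $0<a_n<a_{n-1}/2$ and continuous probability densities $k_n$, supported in $[a_n,a_{n-1}/2]$, with $k_n(r)\le\eps\varphi(2r)$. Any sum of variables with densities $k_j$, taken over distinct indices $j>n$, lies in $[0,a_n]$.

Suppose that $u\in[0,a_n]$ and $k_n(r-u)\ne0$. Then $r-u\ge a_n\ge u$, so $2(r-u)\ge r>0$. Consequently,
\begin{equation}\label{eq:k}
k_n(r-u)\le\eps\varphi(|r|)\qquad\text{for all }r\ne0\text{ and }u\in[0,a_n].
\end{equation}

Choose one point in each gap of $T$, and enumerate these points as $\zeta_1,\zeta_2,\dots$ For $1\le i\le m$, take an interval with endpoints outside $T$ that contains $[x_i-\rho,x_i+\rho]$ and is contained in $[x_i-2\rho,x_i+2\rho]$. Let $T_i$ be its intersection with $T$, and let $T_0$ be the rest of $T$. These $m+1$ \emph{cells} are open and closed in $T$. Define
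\[
f(t)=Y_j+\sum_{n\ge1}\xi_{j,n}\ind_{\{t>\zeta_n\}}\qquad\text{for }t\in T_j,
\]
where all the variables are independent, $Y_j$ has density $b_j$, and $\xi_{j,n}$ has density $k_n$. Any two points of $T$ are separated by some $\zeta_n$, so this is an elementary model. Its paths are piecewise monotone.

Fix $t\in T^{(m)}$. In each cell that $t$ visits, consider the value at the leftmost visited point and the increments between successive visited points. These $m$ variables are independent, and they are obtained from $f(t)$ by a linear map of determinant $\pm1$. So $p(t,y)$ is the product of their continuous densities, which are of two types.
\begin{itemize}
\item The density of a leftmost value is $b_j$ convolved with a probability on $[0,a_0]$. It is at most $\sup b_j$, and it is uniformly close to $b_j$ when $a_0$ is small.
\item For an increment, let $n$ be the first index such that $\zeta_n$ separates the two points. The density is $k_n$ convolved with a probability on $[0,a_n]$. By \eqref{eq:k} it is at most $\eps\varphi(|r|)$.
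\end{itemize}
If two points share a cell, or if some point lies in $T_0$, we get $p\le\eps\beta_*^mw_\varphi$, because $\varphi\ge1$. Otherwise, after a permutation, $t_i\in T_i$ for all $i$. If $a_0$ is small enough, $p(t,y)$ is then within $\eps$ of $\prod_ib_i(y_i)$, uniformly in $(t,y)$. Both bounds in \eqref{eq:goal} follow.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $m\ge2$, and let $\varphi\colon(0,\infty)\to(0,\infty)$ be continuous and non-increasing, with $\inf\varphi>0$. Put $\nu=w_\varphi(y)\,dy$.
\begin{enumerate}
\item[(a)] There is a model on $[0,1]$ with the NFL property with horizon $m$ and law $\nu$ if and only if $\int_0^1\varphi(r)\,dr=\infty$. Its paths can then be taken of bounded variation.
\item[(b)] There is such a model with $C^1$ paths if and only if $\liminf_{r\to0}r\varphi(r)>0$. Its paths can then be taken to be polynomials.
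\end{enumerate}
\end{theorem}

\begin{proof}
The measure $\nu$ is $\sigma$-finite, since $w_\varphi$ is continuous outside the ties. Dividing $\varphi$ by its infimum only multiplies $\nu$ by a constant, so we may assume $\varphi\ge1$.

\emph{Sufficiency.} In case (a), Lemmas \ref{lem:exhaust} and \ref{lem:jump} give a model $f$ on the Cantor set under which every output has law $\nu$. Let $\iota$ be a strictly increasing map from $[0,1]$ into the Cantor set; for instance, double the binary digits and read them in base $3$. The paths of $f\circ\iota$ have bounded variation. An algorithm $t(\cdot)$ applied to $f\circ\iota$ has the same output as the algorithm $\iota\circ t(\cdot)$ applied to $f$. So $f\circ\iota$ is the required model.

In case (b), we have $\varphi(r)\ge a\max(1,1/r)$ for some $a>0$. Hence $\inf w_\varphi/W>0$, and Lemmas \ref{lem:exhaust} and \ref{lem:poly} apply.

\emph{Necessity.} If $B\subset\R^{(m-1)}$ is compact, there are constants $\eps_B,M_B>0$ such that
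\begin{equation}\label{eq:local}
w_\varphi(y)\le M_B\,\varphi(|y_m-y_1|)\qquad\text{when }y'\in B,\ 0<|y_m-y_1|<\eps_B .
\end{equation}
If $\int_0^1\varphi<\infty$, then $B$ is small in the sense of the proof of Theorem \ref{thm:limit}. For $B$ of positive Lebesgue measure, \eqref{eq:small} then contradicts the positivity of $w_\varphi$. This proves (a).

Suppose now that the paths are $C^1$. Almost none of them is constant, because ties have weight zero. So there is a rational $t_1\in(0,1)$ with $P\{f'(t_1)\ne0\}>0$. Complete it to distinct points $t_1,\dots,t_{m-1}$. For $a,h_0>0$ and compact $B\subset\R^{(m-1)}$, let $E$ be the event that $(f(t_1),\dots,f(t_{m-1}))\in B$ and
\[
ah\le|f(t_1+h)-f(t_1)|\le2ah\qquad\text{for all }0<h<h_0 .
\]
Countably many such events cover $\{f'(t_1)\ne0\}$ up to a null set, so one of them has positive weight. For small $r=ah$, apply NFL to the points $t_1,\dots,t_{m-1},t_1+h$. By \eqref{eq:local},
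\[
0<P(E)\le\nu\{y:\ y'\in B,\ r\le|y_m-y_1|\le2r\}\le2M_B\,|B|\,r\varphi(r),
\]
where $|B|$ is the Lebesgue measure of $B$. Hence $\liminf_{r\to0}r\varphi(r)>0$.
\end{proof}

Taking $\varphi(r)=\max(1,\delta/r)$ we obtain the closest analogue of the theorem of Wolpert and Macready.

\begin{corollary}\label{cor:flat}
For every $m\ge2$ and $\delta>0$ there is a prior on polynomials, with the NFL property with horizon $m$, such that
\[
P\{A^m_Y(f)\in B\}=|B|
\]
for every algorithm $A$ and every Borel set $B\subset\{y:\ \min_{i<j}|y_i-y_j|\ge\delta\}$.
\end{corollary}

In the finite theory, what an algorithm gains on one set of functions it loses on the complement. Since the function $w$ in Lemma \ref{lem:exhaust} may depend on $t$, we can produce such a complement for the Wiener model, a classical model of global optimisation \cite{Kushner}.

\begin{corollary}
Let $f_0$ be Brownian motion on $[0,1]$ with an independent standard normal initial value. For every $m\ge2$ there is a model $f_1$ with polynomial paths such that the sum of $f_0$ and $f_1$ has the NFL property with horizon $m$ and law $W(y)\,dy$. Hence, if $\int|C|\,W\,dy<\infty$, any two algorithms $A$ and $\tilde A$ satisfy
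\[
\E\big[C(A^m_Y(f_0))-C(\tilde A^m_Y(f_0))\big]
=\int\big[C(\tilde A^m_Y(f_1))-C(A^m_Y(f_1))\big]\,dP_1 ,
\]
where $P_1$ is the prior of $f_1$.
\end{corollary}

\begin{proof}
The L\'evy--Ciesielski expansion in Schauder functions shows that $f_0$ is elementary. Its density $p$ is the product of a normal density of variance at least $1$ and the densities of $m-1$ increments. A centred normal density, of any variance, is at most $1/(\sqrt{2\pi e}\,|r|)\le1/(4|r|)$ at $r$. Thus $p\le W/4$. Apply Lemmas \ref{lem:exhaust} and \ref{lem:poly} to $w=W-p\ge3W/4$.
\end{proof}

The results of this section can be collected as follows.
\begin{itemize}
\item A non-constant model has at most one horizon, and its law is not locally finite. Every horizon $m\ge2$ is attained by a prior on polynomials.
\item For the laws $w_\varphi\,dy$, measurable paths require exactly that $\varphi$ be non-integrable at $0$. Smooth paths require exactly that $\varphi(r)$ be at least of order $1/r$.
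\item Regular models with as many parameters as evaluations exist for the horizons $2$ and $3$, and for no larger one.
\end{itemize}

\section{Conclusion and open questions}\label{sec:conc}

The failure of NFL in the continuum is usually attributed to measurability. We have seen that it also depends on the normalisation of the prior. Measurability forces nearby points to give nearby values, and so it pushes the mass of the output law towards the ties. A finite measure must then lie on the ties entirely. An infinite measure can satisfy the same constraint and remain flat away from them.

The infinite mass limits what can be concluded. Under the laws $w_\varphi\,dy$, the event that the best observed value falls below a given level has infinite weight for every algorithm. For this measure of performance the theorem becomes informative after restricting to a set of outputs of finite weight. For example, in Corollary \ref{cor:flat}, let $\delta<1/(m-1)$ and consider the event that the $m$ values lie in $[0,1]$ and are at least $\delta$ apart. It has weight $(1-(m-1)\delta)^m$ for every algorithm, and conditionally on it the output is uniformly distributed. The best value then has a probability law that is the same for all algorithms and for blind search.

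We leave three questions open.
\begin{itemize}
\item Theorem \ref{thm:main} does not decide whether the paths can be continuous when $\int_0^1\varphi=\infty$ but $\liminf_{r\to0}r\varphi(r)=0$.
\item Our polynomial priors are countable sums of models with $2m+1$ parameters, and we have no bound on the degrees. Is there, for each $m$, an NFL prior on polynomials of bounded degree?
\item The hypothesis $\inf\varphi>0$ excludes the law $dy/\Delta(y)$ of Examples \ref{ex}. By Theorem \ref{thm:three}, no regular $m$-parameter model produces this law for $m\ge4$. We do not know whether some other model does.
\end{itemize}

\end{document}
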